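\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\bd}{{\partial\Omega}}

\begin{document}
\title{A Short Proof of Optimal Finite Element Error Estimates for the Two Dimensional
Viscous Burgers' Equation Stabilized by Nonlinear Neumann Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kundu and Pani stabilized the two dimensional viscous Burgers' equation around a constant
state by a cubic Neumann feedback and analyzed its semidiscrete piecewise linear finite
element approximation. Their main theorem gives errors of order $h^2$ in $L^2$, $h$ in $H^1$
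and $h^{3/2}$ for the control, all decaying exponentially in time. We give a short proof under
their hypotheses: a convex polygon, quasi-uniform meshes, $H^3$ initial data of any size, and
the existence of a sufficiently regular solution. The key is that the Lyapunov inequality
behind the feedback extends to the difference of two arbitrary states. The resulting
stability lemma gives the decay of the solution, the decay of its time derivative and the
$L^2$ error bound. The other two error bounds follow from the $L^2$ bound at each fixed time.
\end{abstract}

\noindent Keywords: Burgers' equation, Neumann feedback, relative energy, exponential
stabilization, finite element method, error estimate\\
AMS subject classification: 65M60, 65M15, 93B52, 93D15

\section{Introduction}
Let $\Omega\subset\mathbb R^2$ be a bounded domain with outer unit normal $n$, let $\nu>0$ and
put $\mathbf 1=(1,1)$. This article concerns the boundary controlled Burgers' equation
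\begin{align}
&u_t-\nu\Delta u+u(\nabla u\cdot\mathbf 1)=0 &&\text{in }\Omega\times(0,\infty),\label{pde}\\
&\frac{\partial u}{\partial n}=v_2 &&\text{on }\bd\times(0,\infty),\\
&u(\cdot,0)=u_0 &&\text{in }\Omega.
\end{align}
To steer $u$ to a constant $w_d\ge0$, one sets $w=u-w_d$, fixes a gain $c_0>0$ and applies the
feedback
\begin{equation}\label{law}
v_2=-\frac1\nu\,g(w),\qquad g(s)=2(c_0+w_d)s+\frac{2}{9c_0}s^3 .
\end{equation}

Cubic laws of this kind go back to Krsti\'c \cite{K} and Balogh and Krsti\'c \cite{BK}, who
used them for global stabilization on an interval. The finite element analysis of that case is
in \cite{KP1}. In two dimensions, Thevenet, Buchot and Raymond \cite{TBR} obtained local
stabilization by a Riccati based feedback. The law \eqref{law} is due to Kundu and Pani
\cite{KP}. They proved exponential decay of $w$ in $L^2$, $H^1$ and $H^2$ for data of any size.
Their main result \cite[Theorem 4.3]{KP} states that the piecewise linear Galerkin solution
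$w_h$ and its control $v_{2h}$ satisfy
\begin{equation}\label{goal}
\norm{(w-w_h)(t)}_{L^2(\Omega)}+h\norm{(w-w_h)(t)}_{H^1(\Omega)}
+h^{1/2}\norm{(v_2-v_{2h})(t)}_{L^2(\bd)}\le Kh^2e^{-\alpha t}
\end{equation}
for $\alpha$ in the range \eqref{oldrange} below, with $K$ depending on the $H^3$ norm of
$w(0)$. There $\Omega$ is a convex polygon, the meshes are quasi-uniform, and a regular
solution is assumed to exist. Later work treats nonconstant steady states \cite{KP2}, time
discretization \cite{SK1} and memory terms \cite{SK2}.

The proof in \cite{KP} is the only one known to us. It begins with five energy estimates for
$w$ and $w_t$. It then expands the equation for the discrete part $\theta$ of the error and
estimates it term by term twice, first against $\theta$ and then against $\theta_t$, with the
help of a product rule in $H^{1/2}(\bd)$.

Our aim is a simpler proof of \eqref{goal} under the same hypotheses. No result of \cite{KP} is
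used. The simplifications are the following.
\begin{itemize}
\item Convection and feedback are estimated together. Completing a square shows that the
boundary terms are dissipative for the difference of \emph{any} two states
(Lemma \ref{mono}). This yields a stability estimate whose constant involves only one of the
two states (Lemma \ref{stab}).
\item That one estimate is applied to $w$ and $0$, to $w$ and its time translate, and to $w_h$
and the projection of $w$. The whole proof needs just one further energy estimate
(Lemma \ref{wt}).
\item The error equation is never tested with $\theta_t$, which is the longest step of
\cite{KP}. The $H^1$ and control errors come from the $L^2$ error by inverse and trace
inequalities.
\end{itemize}

The tools are classical. Lemma \ref{mono} is a relative energy computation in the spirit of
Dafermos \cite{D}; when one state is zero it is the Lyapunov computation of \cite{K,KP}. Its
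interior term is treated as in the uniqueness proof for the plane Navier--Stokes equations
\cite{Te}. Comparing a solution with its time translate is a standard device for monotone
operators \cite{B}. As in \cite{KP}, we use exponential weights, Wheeler's elliptic projection
\cite{W} and the boundary duality argument of Douglas and Dupont \cite{DD}, and
Lemma \ref{wt} is the counterpart of \cite[Lemma 3.5]{KP}. For the passage from $L^2$ to $H^1$
errors by an inverse inequality, see \cite[Chapter 1]{Th}.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$,
and $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_\bd$ for those of $L^2(\bd)$. The norm of
$H^m=H^m(\Omega)$ is $\norm{\cdot}_m$, and $(y,v)_1=(\nabla y,\nabla v)+(y,v)$. We also set
\[
Dv=\nabla v\cdot\mathbf 1,\qquad \sigma=n\cdot\mathbf 1,\qquad\text{so that}\qquad
\int_\Omega Dv\,dx=\int_\bd\sigma v\,d\Gamma,\qquad|\sigma|\le\sqrt2 .
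\]
A generic constant $C$ may depend on $\Omega,\nu,c_0,w_d,\alpha$ and on the constants in the
assumptions on the discretization. A generic constant $K_m$ may depend, in addition, on an
upper bound for $\norm{w(0)}_m$. No constant depends on $t$ or $h$.

Section 2 lists the standard facts we need and sets up the problem. Section 3 contains the
stability lemma and the decay estimates. The error estimates are proved in Section 4, and
Section 5 closes with some comments.

\section{Preliminaries and problem formulation}
In this section and the next, $\Omega$ is either a bounded smooth domain or a convex polygon.

\medskip\noindent
{\bf Sobolev, trace and Friedrichs inequalities} (see \cite{AF}, \cite[Chapter 1]{G}):
For $v\in H^1$ and fixed $2\le r<\infty$,
\begin{gather}
\norm{v}_{L^r(\Omega)}+\norm{v}_{L^r(\bd)}\le C\norm v_1,\label{sob}\\
\norm v_{L^4(\Omega)}^2+\norm v_\bd^2\le C\norm v\,\norm v_1,\label{lady}\\
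\norm v^2\le C_F\big(\norm{\nabla v}^2+\norm v_\bd^2\big).\label{fried}
\end{gather}
The space $W=W^{1,4}(\Omega)$ is embedded in $C(\overline\Omega)$, and both $W$ and $H^2$ are
Banach algebras. By H\"older's inequality, \eqref{sob} and \eqref{lady},
\begin{equation}\label{mult}
\norm{\varphi v}_1\le C\norm\varphi_W\norm v_1,\qquad
\norm\varphi_W^2\le C\norm\varphi_1\norm\varphi_2 .
\end{equation}

\noindent
{\bf Regularity for the linear Neumann problem} (see \cite[Chapter I, Theorem 1.10]{GR},
\cite[Chapters 2 and 4]{G}): If $\psi\in L^2(\Omega)$ and $\mu_1,\mu_2\in H^1$, then the
solution $\phi\in H^1$ of
\begin{equation}\label{neu}
(\phi,v)_1=(\psi,v)+\langle\mu_1+\sigma\mu_2,v\rangle\qquad\forall\,v\in H^1
\end{equation}
belongs to $H^2$, and
\begin{equation}\label{reg}
\norm\phi_2\le C\big(\norm\psi+\norm{\mu_1}_1+\norm{\mu_2}_1\big).
\end{equation}
On a convex polygon the cited theorem requires only that the Neumann datum lie in $H^{1/2}$ of
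each side. This holds here because $\sigma$ is constant on each side.

\medskip
Put $f(s)=w_ds+s^2/2$ and, for $y,v\in H^1$,
\[
A(y;v)=\nu(\nabla y,\nabla v)+(Df(y),v)+\langle g(y),v\rangle .
\]
The weak form of \eqref{pde}--\eqref{law} is
\begin{equation}\label{weak}
(w_t,v)+A(w;v)=0\quad\forall\,v\in H^1,\qquad w(0)=w_0:=u_0-w_d .
\end{equation}
For a pair $y,z\in H^1$ with difference $d=y-z$, we have
\begin{equation}\label{diff}
A(y;v)-A(z;v)=\nu(\nabla d,\nabla v)+(D(pd),v)+\langle qd,v\rangle,
\end{equation}
where $p$ and $q$ are the divided differences of $f$ and $g$:
\begin{equation}\label{pq}
p=w_d+\frac{y+z}2,\qquad q=2(c_0+w_d)+\frac2{9c_0}(y^2+yz+z^2).
\end{equation}
Bounds for $y,z$ in $W$ give bounds for $p,q$ in $W$.

As in \cite{KP}, the existence of a regular solution is a hypothesis. We assume throughout
that $w$ solves \eqref{weak} and that
\begin{equation}\label{hyp}
w\in H^1(0,T;H^2)\qquad\text{for every }T<\infty .
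\end{equation}
This follows from the standing assumption \cite[(2.15)]{KP}. It serves only to justify the
computations, and the norm in \eqref{hyp} enters no estimate. By \eqref{hyp},
$w_t=\nu\Delta w-Df(w)$ lies in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$. This space is embedded in
$C([0,T];H^1)$; extend to $\mathbb R^2$ and use \cite[Chapter 1, Theorem 3.1]{LM}. Hence
$w\in C^1([0,\infty);H^1)$, and the equation at $t=0$ gives
\begin{equation}\label{init}
\norm{w_t(0)}\le K_2,\qquad\text{and}\qquad\norm{w_t(0)}_1\le K_3\quad\text{if }w_0\in H^3 .
\end{equation}

\section{Stabilization results}
Define
\[
Q(v)=\nu\norm{\nabla v}^2+\tfrac54(c_0+w_d)\norm v_\bd^2,\qquad
\alpha_0=\inf_{0\ne v\in H^1}\frac{Q(v)}{\norm v^2},
\]
and fix, for the rest of the article, a rate $0\le\alpha<\alpha_0$. By \eqref{fried},
$\alpha_0\ge C_F^{-1}\min\{\nu,c_0+w_d\}$. So we cover the whole range
\begin{equation}\label{oldrange}
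0\le\alpha\le C_F^{-1}\min\{3\nu/4,\ c_0/2+w_d\}
\end{equation}
of \cite[Theorem 4.3]{KP}. Since $Q(v)\ge\alpha\norm v^2+(1-\alpha/\alpha_0)Q(v)$, there is
$\delta>0$ such that
\begin{equation}\label{coer}
Q(v)\ge\alpha\norm v^2+\delta\norm v_1^2\qquad\forall\,v\in H^1 .
\end{equation}
We abbreviate $\wn v_m^2=\int_0^\infty e^{2\alpha t}\norm{v(t)}_m^2\,dt$.

\begin{lemma}\label{mono}
For all $y,z\in H^1$, with $d=y-z$,
\[
A(y;d)-A(z;d)\ge Q(d)+\tfrac12(Dz,d^2).
\]
\end{lemma}
\begin{proof}
Put $s=y+z/2$. Since $p=w_d+z+d/2$ and $z/2+d/3=s/3$, the product rule gives
\[
d\,D(pd)=\tfrac12d^2Dz+D\Big[\Big(\frac{w_d}2+\frac s3\Big)d^2\Big].
\]
Therefore \eqref{diff} with $v=d$ becomes
\[
A(y;d)-A(z;d)=\nu\norm{\nabla d}^2+\tfrac12(Dz,d^2)
+\Big\langle q+\sigma\Big(\frac{w_d}2+\frac s3\Big),d^2\Big\rangle .
\]
Now $y^2+yz+z^2=s^2+\frac34z^2\ge s^2$. So the coefficient of $d^2$ on the boundary is at least
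\begin{equation}\label{square}
\begin{split}
2(c_0+w_d)+\frac{2s^2}{9c_0}-\sqrt2\Big(\frac{w_d}2+\frac{|s|}3\Big)
&=\frac1{c_0}\Big(\frac{\sqrt2\,|s|}3-\frac{c_0}2\Big)^2+\frac74c_0
+\Big(2-\frac1{\sqrt2}\Big)w_d\\
&\ge\tfrac54(c_0+w_d),
\end{split}
\end{equation}
as required.
\end{proof}

\begin{lemma}\label{stab}
Let $0<T\le\infty$, $y,z\in C^1([0,T);H^1)$, $d=y-z$ and $\rho\in L^2_{\rm loc}[0,T)$. Suppose
that
\[
(d_t,d)+A(y;d)-A(z;d)\le\rho\,\norm d_1\qquad\text{for almost every }t .
\]
Then, for $0\le t<T$,
\[
e^{2\alpha t}\norm{d(t)}^2+\delta\int_0^te^{2\alpha s}\norm d_1^2\,ds
\le\Big(\norm{d(0)}^2+C\int_0^te^{2\alpha s}\rho^2\,ds\Big)
\exp\Big(C\int_0^t\norm{\nabla z}^2\,ds\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{lady}, $|(Dz,d^2)|\le C\norm{\nabla z}\,\norm d\,\norm d_1$. Lemma \ref{mono},
\eqref{coer} and Young's inequality give
\begin{align*}
\frac d{dt}\norm d^2+2\alpha\norm d^2+2\delta\norm d_1^2
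&\le\big(2\rho+C\norm{\nabla z}\,\norm d\big)\norm d_1\\
&\le\delta\norm d_1^2+C\rho^2+C\norm{\nabla z}^2\norm d^2 .
\end{align*}
Multiply by $e^{2\alpha t}$ and apply Gr\"onwall's inequality.
\end{proof}

Global stabilization in $H^2$ now needs no further energy estimate.

\begin{lemma}\label{decay}
For all $t\ge0$,
\begin{gather}
\norm{w(t)}\le e^{-\alpha t}\norm{w_0},\qquad\wn w_1\le C\norm{w_0},\label{d0}\\
e^{\alpha t}\norm{w_t(t)}+\wn{w_t}_1\le K_2,\label{d1}\\
\norm{w(t)}_2\le K_2\norm{w_t(t)}\le K_2e^{-\alpha t}.\label{d2}
\end{gather}
\end{lemma}
\begin{proof}
Lemma \ref{stab} with $y=w$, $z=0$ and $\rho=0$ gives \eqref{d0}.

For $\tau>0$, the translate $y=w(\cdot+\tau)$ satisfies the same equation as $w$. Apply
Lemma \ref{stab} to this $y$, with $z=w$ and $\rho=0$. By \eqref{d0} the exponential factor is
at most $K_0$. Thus, uniformly in $\tau$,
\begin{equation}\label{shift}
e^{\alpha t}\norm{d(t)}+\wn d_1\le K_0\norm{d(0)},\qquad d=w(\cdot+\tau)-w .
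\end{equation}
Divide by $\tau$ and let $\tau\to0$. Fatou's lemma and \eqref{init} give \eqref{d1}.

Finally, fix $t$. Lemma \ref{mono} with $z=0$ yields
$\delta\norm w_1^2\le A(w;w)=-(w_t,w)$, so that $\norm w_1\le\delta^{-1}\norm{w_t}\le K_2$.
Equation \eqref{weak} has the form \eqref{neu} with $\phi=w$,
$\psi=w-\nu^{-1}(w_t+Df(w))$, $\mu_1=-\nu^{-1}g(w)$ and $\mu_2=0$. By H\"older's inequality,
\eqref{sob} and \eqref{mult},
\[
\norm{f(w)}_1+\norm{g(w)}_1\le C\norm{1+w^2}_{L^4(\Omega)}\norm w_W
\le K_2\norm w_1^{1/2}\norm w_2^{1/2}.
\]
Hence \eqref{reg} gives $\norm w_2\le C\norm{w_t}+K_2\norm{w_t}^{1/2}\norm w_2^{1/2}$, and
\eqref{d2} follows by Young's inequality.
\end{proof}

The error analysis requires one more bound.

\begin{lemma}\label{wt}
If $w_0\in H^3$, then $\wn{w_t}_2\le K_3$.
\end{lemma}
\begin{proof}
Keep $y=w(\cdot+\tau)$ and $d=y-w$, and let $p,q$ be given by \eqref{pq} for the pair $y,w$.
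All constants below are independent of $\tau$. By \eqref{diff},
\begin{equation}\label{lin}
(d_t,v)+\nu(\nabla d,\nabla v)+\langle qd,v\rangle=-(D(pd),v)\qquad\forall\,v\in H^1 .
\end{equation}
By \eqref{d2}, $\norm p_W+\norm q_W\le K_2$, and so
$\norm{pd}_1+\norm{qd}_1\le K_2\norm d_1$. Applying \eqref{reg} to \eqref{lin}, we get
\begin{equation}\label{dH2}
\norm d_2\le K_2\big(\norm{d_t}+\norm d_1\big).
\end{equation}
To bound $d_t$, set $E=\nu\norm{\nabla d}^2+\langle q,d^2\rangle$, so that
$\delta\norm d_1^2\le Q(d)\le E\le K_2\norm d_1^2$. Take $v=d_t$ in \eqref{lin}. Since
$|q_t|\le K_2(|y_t|+|w_t|)$, the trace inequality in \eqref{sob} gives
\[
E'+2\norm{d_t}^2=\langle q_t,d^2\rangle-2(D(pd),d_t)
\le\norm{d_t}^2+K_2\big(1+\norm{y_t}_1+\norm{w_t}_1\big)\norm d_1^2 .
\]
Consequently,
\[
E'+2\alpha E+\norm{d_t}^2\le K_2\norm d_1^2+K_2\big(\norm{y_t}_1^2+\norm{w_t}_1^2\big)E .
\]
By \eqref{d1}, the coefficient of $E$ on the right has integral at most $K_2$ over
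$(0,\infty)$. Gr\"onwall's inequality for $e^{2\alpha t}E$ therefore yields
$\wn{d_t}_0^2\le K_2\big(E(0)+\wn d_1^2\big)$. With \eqref{shift} and \eqref{dH2}, this gives
$\wn d_2\le K_2\norm{d(0)}_1$. As $\tau\to0$, we have $d/\tau\to w_t$ in $L^2(0,T;H^2)$ for
each $T$, and $d(0)/\tau\to w_t(0)$ in $H^1$. The claim follows from \eqref{init}.
\end{proof}

The next two remarks are not used later. They show that the decay of $w$ in $L^2$, $H^1$ and
$H^2$ holds with the rates and the dependence on the data stated in \cite[Section 3]{KP}.

\begin{remark}
The rate $\alpha=C_F^{-1}\min\{\nu,c_0+w_d\}$ is admissible. Indeed, a minimizer for $\alpha_0$
has nonzero trace, since otherwise its extension by zero would be an $L^2$ eigenfunction of the
Laplacian on $\mathbb R^2$. The factor $\frac54$ in $Q$ then gives $\alpha_0>\alpha$.
\end{remark}

\begin{remark}
One also has $\norm{w(t)}_1\le K_1e^{-\alpha t}$. Taking $v=w^3$ in \eqref{weak} and using
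\eqref{square} with $s=w$, we find $\frac d{dt}\norm{w^2}^2+3Q(w^2)\le0$, whence
$\wn{w^2}_1\le K_1$. Let
$\Phi=\frac\nu2\norm{\nabla w}^2+(c_0+w_d)\norm w_\bd^2+\frac1{18c_0}\norm{w^2}_\bd^2$. The
choice $v=w_t$ gives $\Phi'\le\frac14\norm{Df(w)}^2$. So
$\Phi'+2\alpha\Phi\le C(\norm w_1^2+\norm{w^2}_1^2)$, and hence $e^{2\alpha t}\Phi(t)\le K_1$.
\end{remark}

\section{Finite element method}
From now on $\Omega$ is a convex polygon. Let $V_h$ be the space of continuous piecewise linear
functions on a triangulation of mesh size $h\le\operatorname{diam}\Omega$, taken from a
shape-regular and quasi-uniform family. This is the setting of \cite{KP}: the inverse property
$\norm\chi_{L^\infty}\le Ch^{-1}\norm\chi$ assumed there, applied to the nodal basis functions
of a shape-regular mesh, forces quasi-uniformity.

For $v\in H^2$ with nodal interpolant $I_hv$, and for $\chi\in V_h$, the standard interpolation
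and inverse estimates \cite[Sections 3.1 and 3.2]{C} read
\begin{gather}
\norm{v-I_hv}+h\norm{v-I_hv}_1+h^{3/2}\norm{v-I_hv}_W\le Ch^2\norm v_2,\label{interp}\\
h\norm\chi_1+h^{3/2}\norm\chi_W\le C\norm\chi .\notag
\end{gather}
Applying the second to $I_hv-\chi$, we obtain
\begin{equation}\label{up}
h\norm{v-\chi}_1+h^{3/2}\norm{v-\chi}_W\le C\big(\norm{v-\chi}+h^2\norm v_2\big).
\end{equation}

The semidiscrete solution $w_h(t)\in V_h$ and its control are defined by
\begin{equation}\label{semi}
(w_{ht},\chi)+A(w_h;\chi)=0\quad\forall\,\chi\in V_h,\qquad w_h(0)=w_{0h},\qquad
v_{2h}=-\nu^{-1}g(w_h).
\end{equation}
We allow any $w_{0h}\in V_h$ with
\begin{equation}\label{w0h}
\norm{w_0-w_{0h}}\le Ch^2\norm{w_0}_2 .
\end{equation}
The $H^1$ projection of $w_0$, which is the choice in \cite{KP}, satisfies \eqref{w0h} by
Lemma \ref{dual} below.

Problem \eqref{semi} is a system of ordinary differential equations with polynomial right-hand
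side. On its maximal interval of existence, Lemma \ref{stab} with $z=0$ gives
$\norm{w_h(t)}\le e^{-\alpha t}\norm{w_{0h}}$. So $w_h$ exists and is unique for all $t\ge0$.

\subsection{Error estimates}
Let $R_h$ be the orthogonal projection of $H^1$ onto $V_h$ with respect to $(\cdot,\cdot)_1$.

\begin{lemma}\label{dual}
Let $v\in H^2$ and $\eta=v-R_hv$. For all $\psi\in L^2(\Omega)$ and $\mu_1,\mu_2\in H^1$,
\[
\big|(\eta,\psi)+\langle\eta,\mu_1+\sigma\mu_2\rangle\big|
\le Ch^2\norm v_2\big(\norm\psi+\norm{\mu_1}_1+\norm{\mu_2}_1\big).
\]
Moreover, $\norm\eta\le Ch^2\norm v_2$ and $\norm{R_hv}_W\le C\norm v_2$.
\end{lemma}
\begin{proof}
Let $\phi$ solve \eqref{neu}. By orthogonality and \eqref{interp}, the left-hand side equals
\[
|(\eta,\phi-I_h\phi)_1|\le\norm{v-I_hv}_1\norm{\phi-I_h\phi}_1\le Ch^2\norm v_2\norm\phi_2,
\]
and \eqref{reg} gives the first claim. The choice $\psi=\eta$, $\mu_1=\mu_2=0$ gives the second.
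Then $\norm\eta_W\le Ch^{1/2}\norm v_2$ by \eqref{up}, which gives the third.
\end{proof}

Write $w-w_h=\eta-\theta$, where $\eta=w-R_hw$ and $\theta=w_h-R_hw$.

\begin{lemma}\label{theta}
If $w_0\in H^3$, then $e^{\alpha t}\norm{\theta(t)}+\wn\theta_1\le K_3h^2$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Put $z=R_hw$, and let $p,q$ be given by \eqref{pq} for the pair $w,z$. By \eqref{d2} and
Lemma \ref{dual}, $\norm p_W+\norm q_W\le K_2$. Test \eqref{weak} and \eqref{semi} with
$\theta$. Using \eqref{diff}, the relation $(\nabla\eta,\nabla\theta)=-(\eta,\theta)$ and one
integration by parts, we find
\begin{align*}
(\theta_t,\theta)+A(w_h;\theta)-A(z;\theta)
&=(\eta_t,\theta)+A(w;\theta)-A(z;\theta)\\
&=(\eta_t,\theta)-(\eta,\nu\theta+pD\theta)+\langle\eta,q\theta+\sigma p\theta\rangle .
\end{align*}
Apply Lemma \ref{dual} to $v=w_t$ and to $v=w$. By \eqref{mult} and \eqref{d2}, the last line
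is at most
\[
K_2h^2\big(\norm{w_t}_2+\norm w_2\big)\norm\theta_1\le K_2h^2\norm{w_t}_2\norm\theta_1
\]
for almost every $t$. So Lemma \ref{stab} applies with $y=w_h$ and
$\rho=K_2h^2\norm{w_t}_2$. Its exponential factor is at most $K_0$, by
$\norm z_1\le\norm w_1$ and \eqref{d0}. Hence
\[
e^{\alpha t}\norm{\theta(t)}+\wn\theta_1\le K_2\big(\norm{\theta(0)}+h^2\wn{w_t}_2\big).
\]
Finally, $\norm{\theta(0)}\le Ch^2\norm{w_0}_2$ by \eqref{w0h} and Lemma \ref{dual}, and
$\wn{w_t}_2\le K_3$ by Lemma \ref{wt}.
\end{proof}

We can now prove the theorem of Kundu and Pani.

\begin{theorem}\label{main}
Let $\Omega$ be a convex polygon with shape-regular, quasi-uniform triangulations, and let
$0\le\alpha<\alpha_0$. Let $w$ be a solution of \eqref{weak} in the class \eqref{hyp} with
$w_0\in H^3$, and let $w_h$ satisfy \eqref{semi} and \eqref{w0h}. Then, for every $h$ and every
$t\ge0$,
\[
\norm{w(t)-w_h(t)}_i\le K_3h^{2-i}e^{-\alpha t},\qquad i=0,1,
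\]
and
\[
\norm{v_2(t)-v_{2h}(t)}_{L^2(\bd)}\le K_3h^{3/2}e^{-\alpha t}.
\]
\end{theorem}
\begin{proof}
Lemmas \ref{dual} and \ref{theta} and \eqref{d2} give
$\norm{w-w_h}\le\norm\eta+\norm\theta\le K_3h^2e^{-\alpha t}$. Then \eqref{up} with $v=w$ and
$\chi=w_h$ gives
\[
\norm{w-w_h}_1\le K_3he^{-\alpha t},\qquad\norm{w-w_h}_W\le K_3h^{1/2}e^{-\alpha t}.
\]
In particular, $|w|$ and $|w_h|$ are bounded by $K_3$ on $\overline\Omega$. Hence
$|g(w)-g(w_h)|\le K_3|w-w_h|$, and \eqref{lady} yields
\[
\norm{v_2-v_{2h}}_\bd\le K_3\norm{w-w_h}^{1/2}\norm{w-w_h}_1^{1/2}
\le K_3h^{3/2}e^{-\alpha t}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 4.3]{KP}, where the notation differs in two ways. The
constant there is written $C(\norm{w_0}_3)\exp(\norm{w_0}_2)$, which is a constant of type
$K_3$. The control error there is written $v_{2t}-v_{2ht}$; the formula for it in the proof of
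that theorem shows that it is the difference of the controls at time $t$, not a time
derivative.
\end{remark}

\section{Concluding remarks}
The feedback \eqref{law} was designed to dissipate the energy of a single state. By
Lemma \ref{mono}, it also controls the boundary flux of the energy of a difference of two
states. For this reason the error analysis uses no bound on $w_h$ before the $L^2$ estimate is
complete, and it needs no smallness of the data or of $h$.

As in \cite{KP}, the existence of a regular solution has been assumed. The auxiliary bound
$\norm{\nabla\theta(t)}=O(h^2e^{-\alpha t})$ of \cite[Theorem 4.2]{KP} is neither used nor
reproved here. Its time-integrated form is part of Lemma \ref{theta}.

\end{document}
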